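# Non-Regular Estimators Are Piecewise Regular: The Limits of Adaptive Borrowing in Causal Survival Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that borrow adaptively from external sites usually carry a pointwise guarantee: at each fixed distribution the estimator is asymptotically normal, with a smaller variance when sources agree with the target. Such estimators are non-regular, so the usual efficiency bounds do not constrain them. We determine what this guarantee permits. In a general statistical model, an estimator that is asymptotically linear at every distribution is regular on each member of a countable cover by closed submodels. Hodges' device of testing and then applying a regular estimator therefore yields every attainable influence function. For weighting rules based on finitely many summaries, we obtain an explicit necessary and sufficient condition for attainability. We then apply the theory to time- and covariate-adaptive borrowing in multi-site survival analysis. An estimator with the oracle property for a family of candidate agreement regions exists if and only if the closed unions of those regions contain no infinite decreasing chain. When regions may have any shape, agreement on 99% of the time–covariate space generically gives no gain. For hazards with $s>d/2$ derivatives in $d$ variables, the uniformly attainable variance falls from the target-only bound to the pooled bound as the violating fraction passes below $n^{-d/(4s+2d)}$.

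## 1 Introduction

Events are often scarce at a single site, which makes external survival data valuable. Pooling is justified under a common conditional outcome distribution (CCOD), but CCOD may hold only for some sources, some patients, or part of follow-up. Adaptive methods try to learn where it holds.

Liu et al. (2026) give a federated method of this kind. It weights whole sites at each time point and improves on the target-only estimator when some source is consistent for the target. They ask whether any method can do better when CCOD fails, even with full data sharing. They suggest two routes: covariate-adaptive weights, and further departures from regularity.

We study both routes. This requires an efficiency theory for estimators that are assumed to behave well only at each fixed distribution. Our impossibility results allow unrestricted data sharing.

**Related work.** Efficiency bounds under known exchangeability restrictions are given by Li & Luedtke (2023) and Xu et al. (2026). Oracle properties have been proved for selecting sites (Han et al., 2025) and, under separation conditions, individuals (Gao et al., 2025). Oracle procedures resemble Hodges' estimator and behave badly along moving parameter sequences (Leeb & Pötscher, 2008; Wu & Zhou, 2016). Worst-case costs of adaptation are studied by Armstrong et al. (2024), Chakraborty & Maity (2026) and Yao & Yin (2026). These results leave open which pointwise guarantees are possible.

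Classical theory shows that superefficiency is confined to small sets. They are null (Le Cam, 1953), meagre (Pfanzagl, 2003) and, for asymptotically normal estimators of one parameter, countable (Vovk, 2009). A countable union of exchangeability submodels is typically already small, so we need to know what can happen *on* such a set.

Three results are closest to our main theorem. Vovk's proof compares distributions at which an estimator is accurate for all large sample sizes, using Gaussian tails in the manner of Bahadur (1960). We use both ideas. Van der Vaart (1991) derives differentiability of a functional from regularity of an estimator. Van der Laan et al. (2023) show that particular adaptive estimators are regular on an oracle submodel. We show that regularity on submodels is forced for every asymptotically linear estimator.

**Contributions.** Our main results are a structure theorem for non-regular estimators (Theorem 2.3 and Corollary 2.4) and a classification of attainable weighting rules (Theorem 2.6). Neither is specific to survival data. They lead to an exact criterion for the oracle property (Theorem 2.8) and to a no-gain theorem for regions of arbitrary shape (Theorem 2.9). Finally, we find how small a violation must be to allow pooled efficiency with uniformly valid inference, and give an estimator that reaches this threshold (Theorem 2.10).

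## 2 Methodology

### 2.1 Problem setup and target estimand

**Observed data.** We observe $n$ i.i.d. copies of $O=(X,A,Y,\Delta,R)$. The site is $R\in\{0,\dots,K-1\}$, where $K\ge2$ and $R=0$ is the target. Treatment $A$ is binary and $X\in[0,1]^{d-1}$. Follow-up ends at time 1, so that $Y=\min(T,C,1)$ and $\Delta=\mathbb I\{T\le\min(C,1)\}$ for event and censoring times $T$ and $C$. Write $z=(u,x)\in\mathcal Z=[0,1]^d$ for a time–covariate pair, $Pf$ for an expectation, and $\mathbb P_n$ for an empirical average.

**Target estimand.** Fix an arm $a$. At site $k$, let $p_k=P(R=k)$, let $f^k$ be the covariate density and let $\pi^k$ be the propensity score. In arm $a$, let $\lambda^k$ be the event hazard, and let $S^k$ and $G^k$ be the conditional survival functions of the event and of censoring. Under unconfoundedness and conditionally independent censoring,

$$\theta_t(P)=P(T^{(a)}>t\mid R=0)=\int S^0(t\mid x)f^0(x)\,dx .$$

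We drop the subscript $t$ when $t=1$.

**Assumption 2.1** (Smoothness and positivity). Fix an integer $s>d/2$. The model $\mathcal P$ consists of all laws whose site probabilities, covariate densities, propensity scores, and event and censoring hazards are strictly positive and of class $C^s$.

Convergence of the logarithms of these functions in $C^s$ makes $\mathcal P$ a complete metric space. Topological terms refer to this space, except in Section 2.3. Let $\mathcal P(B)$ be the subset on which all the logarithms have $C^s$ norm at most $B$.

### 2.2 Estimation under CCOD on a known region

Let $\Omega=\{1,\dots,K-1\}\times\mathcal Z$. A *region* is a closed set $U\subset\Omega$ whose nonempty relatively open subsets all have positive Lebesgue measure. The closure of any open set is a region. Define

$$\mathcal P_U=\{P\in\mathcal P:\lambda^k(z)=\lambda^0(z)\text{ for all }(k,z)\in U\}.$$

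Thus $U=\emptyset$ imposes nothing, and $U=\Omega$ is CCOD in arm $a$.

**Auxiliary process.** For bounded functions $b=(b^0,\dots,b^{K-1})$ on $\mathcal Z$, let

$$M[b]=\mathbb I(A=a)\Big\{\Delta\, b^R(Y,X)-\int_0^Y b^R(u,X)\lambda^R(u,X)\,du\Big\}.$$

With the at-risk density $y^k=p_kf^k\pi^kS^kG^k$, the counting-process isometry gives

$$P(M[b]\mid R,X)=0,\qquad P(M[b]M[\tilde b])=\sum_k\int b^k\tilde b^k\lambda^ky^k\,dz.\tag{1}$$

**Efficient influence function.** Put

$$\kappa_t=\mathbb I(u\le t)f^0(x)S^0(t\mid x),\qquad g_t=\frac{S^0(t\mid x)-\theta_t}{p_0},\qquad y^U=y^0+\sum_{k\ge1}\mathbb I_U(k,\cdot)y^k .$$

Let $b^0_{U,t}=\kappa_t/y^U$, and let $b^k_{U,t}=\mathbb I_U(k,\cdot)\kappa_t/y^U$ for $k\geq1$. Define

$$\varphi_{U,t}=\mathbb I(R=0)g_t(X)-M[b_{U,t}],\qquad V_{U,t}(P)=p_0\int g_t^2f^0\,dx+\int\frac{\kappa_t^2\lambda^0}{y^U}\,dz.\tag{2}$$

Here $V_\emptyset$ is the target-only bound of Westling et al. (2024), and $V_\Omega$ is the pooled bound. If $U'\subsetneq U$ are regions, then $U\setminus U'$ has positive measure, so $V_U<V_{U'}$.

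A *tilt* of $P$ is a path $P_\alpha$ that replaces $f^0$ by $f^0(1+\alpha g)$ and each $\lambda^k$ by $\lambda^k(1+\alpha b^k)$. Here $g,b^k\in C^s$ and $\int gf^0=0$. Its score is $\ell=\mathbb I(R=0)g(X)+M[b]$. The following result is a standard calculation.

**Proposition 2.2** (Known region). *Let $P\in\mathcal P_U$.*

*(i) Along tilts with $b^k=b^0$ on $U$, the derivative of $\theta_t$ is $P(\varphi_{U,t}\ell)$. The supremum of $\{P(\varphi_{U,t}\ell)\}^2/P\ell^2$ over their nonzero scores is $V_{U,t}(P)=P\varphi_{U,t}^2$.*

*(ii) The estimator $\widehat\theta_U$ of Algorithm 1 satisfies $\widehat\theta_U-\theta=\mathbb P_n\varphi_U+o_P(n^{-1/2})$, uniformly over $\mathcal P_U\cap\mathcal P(B)$ for each $B$.*

### 2.3 The structure of non-regular estimators

In this subsection, $(\mathcal P,\rho)$ is any metric space of probability laws in which convergence implies convergence in total variation. The estimand $\theta$ is any continuous real functional. For the survival model, take $\rho$ to be the uniform distance between log nuisance functions. Sets closed for this metric are also closed in $C^s$.

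**Asymptotic linearity and regularity.** An estimator is *asymptotically linear* at $P$, with influence function $\varphi$, if $\widehat\theta_n-\theta(P)=\mathbb P_n\varphi+o_P(n^{-1/2})$, where $P\varphi=0$ and $P\varphi^2<\infty$.

A sequence $(P_j,\alpha_j)$ with $0<\alpha_j\to0$ *approaches $P$ with score $\ell$* if

$$\int\Big\{\frac{\sqrt{dP_j}-\sqrt{dP}}{\alpha_j}-\frac12\ell\sqrt{dP}\Big\}^2\to0 .$$

The estimator is *regular at $P$ relative to* $F\subset\mathcal P$ if the following holds for every such sequence in $F$. Whenever $n_j\to\infty$ and $\sqrt{n_j}\alpha_j$ converges, $\sqrt{n_j}\{\widehat\theta_{n_j}-\theta(P_j)\}$ has the same limit law under $P_j^{n_j}$ as $\sqrt n\{\widehat\theta_n-\theta(P)\}$ has under $P^n$.

**Breakdown.** The estimator *breaks down* at $P$ if $\sqrt n|\widehat\theta_n-\theta(P)|\to\infty$ in probability along some subsequence. At this fixed law, any interval centered at $\widehat\theta_n$ with length $O_P(n^{-1/2})$ has coverage with limit inferior zero.

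**Theorem 2.3** (Piecewise regularity). *Let $\widehat\theta_n$ be any estimator, and set*

$$F_m=\big\{P:\ P^n\big(\sqrt n|\widehat\theta_n-\theta(P)|\le m\big)\ge1/m\ \text{ for all }n\ge m\big\}.\tag{3}$$

*The sets $F_1\subset F_2\subset\cdots$ are closed. Their union is exactly the set of laws at which $\widehat\theta_n$ does not break down.*

*Let $P,P_j\in F_m$, let $(P_j,\alpha_j)$ approach $P$ with score $\ell$, and put $D_j=\{\theta(P_j)-\theta(P)\}/\alpha_j$.*

*(i) If $\sqrt n\{\widehat\theta_n-\theta(P)\}\to_d\mathcal N(0,v)$ under $P$, then $\limsup_jD_j^2\le v\,P\ell^2$.*

*(ii) If $\widehat\theta_n$ is asymptotically linear at $P$ with influence function $\varphi$, then $D_j\to P(\varphi\ell)$. Moreover, $\widehat\theta_n$ is regular at $P$ relative to $F_m$.*

**Interpretation.** Every estimator determines its own countable list of closed models and obeys the information bound of each. The conclusion holds at every point of these models, and differentiability of $\theta$ is not assumed. A variance below the usual bound must therefore come from a restriction of the model, whether or not the estimator was designed around one.

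Call a family $(\varphi_P)_{P\in\mathcal P}$ *attainable* if a single estimator is asymptotically linear at every $P$ with influence function $\varphi_P$.

**Corollary 2.4** (Converse to Hodges' construction). *Suppose a pilot estimator, with values in a metric space containing $\mathcal P$, satisfies $\rho(\widehat P_n,P)=o_P(r_n)$ at every $P$ for a known sequence $r_n\to0$. Then $(\varphi_P)$ is attainable if and only if $\mathcal P$ has a countable closed cover such that, on each member, some estimator is regular and asymptotically linear with these influence functions.*

*In that case, the family is attained by selecting the first member within distance $r_n$ of $\widehat P_n$ and applying its estimator.*

**Weighting rules.** Federated estimators typically combine finitely many site-level summaries, with weights that depend on those summaries. For such rules the criterion becomes explicit.

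**Assumption 2.5** (Summaries). The map $\psi:\mathcal P\to\mathbb R^q$ is continuous with open range $\Psi$, and $\theta=\vartheta\circ\psi$ for a continuous $\vartheta$. An estimator $\widehat\psi$ is asymptotically linear at every $P$, with influence function $\xi_P$. Each point of $\Psi$ has a neighborhood carrying a continuous submodel $\beta\mapsto P_\beta$ with $\psi(P_\beta)=\beta$. This submodel is differentiable in quadratic mean, and its scores satisfy $P_\beta(\xi_{P_\beta}\ell_\beta^\top)=I_q$.

This covers regular parametric models with an efficient estimator of the parameter, including survival models with finitely many times and covariate values. By the inverse function theorem, it also covers smooth summaries in nonparametric models that have full-rank derivative and a regular asymptotically linear estimator.

**Theorem 2.6** (All attainable weighting rules). *Under Assumption 2.5, let $w:\Psi\to\mathbb R^q$ be any function. The family $w(\psi(P))^\top\xi_P$ is attainable if and only if both conditions below hold.*

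*(a) $w$ is a pointwise limit of continuous functions.*

*(b) $\Psi$ is a countable union of compact sets $\Psi_m$ such that, for every $m$ and $\beta\in\Psi_m$,*

$$\vartheta(\beta')-\vartheta(\beta)=w(\beta)^\top(\beta'-\beta)+o(|\beta'-\beta|)\quad\text{as }\beta'\to\beta\text{ in }\Psi_m .$$

*When they hold, the family is attained by*

$$\widehat\theta_n=\vartheta(\widetilde\beta)+w_n(\widehat\psi)^\top(\widehat\psi-\widetilde\beta).\tag{4}$$

*Here $w_n$ is a Lipschitz approximation to $w$, and $\widetilde\beta$ is a nearest point to $\widehat\psi$ in the first $\Psi_m$ within distance $n^{-1/4}$ of $\widehat\psi$.*

Necessity applies to estimators that use all the raw data, while (4) uses only $\widehat\psi$. Data sharing thus adds no attainable rules of this form.

**Remark 2.7** (One parameter). Take $q=1$ and $\vartheta(\beta)=\beta$. Then (b) says exactly that $\{w\ne1\}$ is *scattered*, meaning that each of its nonempty subsets has an isolated point.

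Indeed, suppose a nonempty subset had no isolated point. Baire's theorem in its closure would give a point with $w\neq1$ that is not isolated in some $\Psi_m$, contradicting (b). Conversely, a scattered set is a countable $G_\delta$, so its singletons and countably many compact subsets of its complement form a cover. For asymptotically linear estimators this sharpens Vovk's countability theorem. For example, superefficiency at every rational is impossible.

Condition (b) is a version of composite differentiation (O'Malley & Weil, 1984). Condition (a) parallels the extension theorem of Aversa et al. (1985). Selection among closed hypotheses goes back at least to Dembo & Peres (1994).

### 2.4 Borrowing on an unknown region

#### 2.4.1 The oracle property

Let $\mathcal C$ be any family of candidate regions, possibly uncountable. Let $\mathcal U$ consist of the closures of unions of its subfamilies, including $\emptyset$. These are again regions. Write $U(P)$ for the largest member of $\mathcal U$ on which $\lambda^k=\lambda^0$. An oracle that knows which candidates are valid attains the variance $V_{U(P)}(P)$.

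**Theorem 2.8** (Existence of oracle estimators). *The following are equivalent.*

*(i) $\mathcal U$ contains no infinite chain $U_1\supsetneq U_2\supsetneq\cdots$.*

*(ii) Some estimator is asymptotically linear at every $P\in\mathcal P$, with influence function $\varphi_{U(P)}$.*

*(iii) Some estimator has, at every $P\in\mathcal P$, a centered normal limit at rate $\sqrt n$ with variance at most $V_{U(P)}(P)$.*

*Under (i), the selection estimator of Algorithm 1 satisfies (ii). If an infinite chain exists, consider any estimator that has the property in (iii) on $\bigcup_j\mathcal P_{U_j}$. It breaks down on a dense $G_\delta$ subset of the closure of $\bigcup_j\mathcal P_{U_j}$.*

For finitely many sites, the known defects of oracle procedures appear only when the law changes with $n$. With an infinite chain they appear at fixed smooth laws, arbitrarily close to any CCOD law. The criterion is analogous to chain conditions for language identification in the limit (Gold, 1967; Angluin, 1980).

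#### 2.4.2 Regions of arbitrary shape

Instead of restricting the shape of a violation, one might restrict its size. Define the *violating fraction*

$$\mathrm{vf}(P)=\mathrm{Leb}\{z\in\mathcal Z:\lambda^k(z)\ne\lambda^0(z)\text{ for some }k\}.$$

**Theorem 2.9** (No gain at a fixed fraction). *Fix $\varepsilon\in(0,1)$. Suppose $\widehat\theta_n$ breaks down at no law with $\mathrm{vf}(P)\le\varepsilon$. Then on a relatively open dense subset of $\{P:\mathrm{vf}(P)<\varepsilon\}$, any limit $\sqrt n\{\widehat\theta_n-\theta(P)\}\to_d\mathcal N(0,v)$ has $v\ge V_\emptyset(P)$.*

A uniform gain is possible when the fraction shrinks with $n$. Put

$$\varepsilon_n^*=n^{-d/(4s+2d)},\qquad \mathcal P(B,\varepsilon)=\{P\in\mathcal P(B):\mathrm{vf}(P)\le\varepsilon\}.$$

Partition $\mathcal Z$ into $L=J^d$ equal cubes, where $J=\lceil n^{1/(2s+d)}\rceil$. Our estimator limits how far each cube can move the target-only estimate, following the limited-translation idea of Efron & Morris (1971).

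---

**Algorithm 1** Time- and covariate-adaptive borrowing.

1. Split the data into two halves. On one half, fit $\widehat f^0,\widehat\lambda^k,\widehat y^k$ as in Appendix A.1. Form $\widehat S^0=\exp(-\int\widehat\lambda^0)$, $\widehat\kappa$ and $\widehat b_U$ by substitution.
2. Let $\widehat M$ be $M$ with every $\lambda^k$ replaced by $\widehat\lambda^0$. On the other half, compute
$$\widehat\theta_U=\frac{\mathbb P_n\{\mathbb I(R=0)\widehat S^0(1\mid X)\}}{\mathbb P_n\mathbb I(R=0)}-\mathbb P_n\widehat M[\widehat b_U].$$
3. For each cube $c$, put $D_c=\widehat M[(\widehat b_\emptyset-\widehat b_\Omega)\mathbb I_c]$. With $\tau_n=\omega_n(nL)^{-1/2}$, compute the **winsorized estimator**
$$\widehat\theta^{\rm win}=\widehat\theta_\emptyset+\sum_c\max\{-\tau_n,\min(\mathbb P_nD_c,\tau_n)\}.$$
4. Exchange the halves and average each estimator.
5. The **selection estimator** is $\widehat\theta_{\widehat U}$, where $\widehat U$ is the largest member of $\mathcal U$ on which $|\widehat\lambda^k-\widehat\lambda^0|\le n^{-1/4}$.

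---

**Theorem 2.10** (Sharp threshold). *Fix $B$.*

*(i) Suppose $\varepsilon_n/\varepsilon_n^*\to0$. Choose $\omega_n\to\infty$ with $\omega_n\varepsilon_n/\varepsilon_n^*\to0$, and let $\widehat V_\Omega$ be the plug-in version of (2). Then, uniformly over $P\in\mathcal P(B,\varepsilon_n)$, we have $\widehat V_\Omega-V_\Omega(P)\to0$ in probability and*

$$\sqrt{n/\widehat V_\Omega}\,\{\widehat\theta^{\rm win}-\theta(P)\}\to_d\mathcal N(0,1).$$

*(ii) Suppose $\varepsilon_n/\varepsilon_n^*\to\infty$. Let $P$ be a CCOD law in the interior of $\mathcal P(B)$, and let $\mathcal V$ be any neighborhood of $P$. For every estimator and every nondecreasing $\mathcal L:[0,\infty)\to[0,\infty)$,*

$$\liminf_n\sup_{Q\in\mathcal V\cap\mathcal P(B,\varepsilon_n)}\mathbb E_Q\mathcal L\big(\sqrt n|\widehat\theta_n-\theta(Q)|\big)\ \ge\ \mathbb E\,\mathcal L\big(|\mathcal N(0,V_\emptyset(P))|\big).$$

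Below the threshold, Wald intervals of pooled length are uniformly valid, with no requirement that nonzero violations be separated from zero. Above it, the sources give no local minimax gain. The threshold corresponds to $\sqrt L$ affected cubes, the boundary familiar from sparse linear functionals (Cai & Low, 2004; Collier et al., 2017).

## 3 Examples

**Sites and prespecified strata.** Every finite family satisfies the chain condition. The selection estimator gives a valid source the weight $y^k(z)/y^U(z)$, its share of the valid risk set at $z$. It strictly improves on target-only estimation whenever one nonempty candidate is valid, even if every source violates CCOD elsewhere.

**An unknown separation time or cut point.** Suppose a source follows the target until an unknown time, as with waning treatment efficacy. The windows $[0,t]$ contain infinite decreasing chains, so no oracle estimator exists. The same holds for subgroups $\{x_1\le c\}$ with unknown $c$, and for any infinite collection of disjoint nonempty regions.

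The order of the candidates matters more than their number. The windows $[0,1-1/j]$, $j\ge2$, admit an oracle estimator. The windows $[0,1/2+1/j]$, $j\ge2$, do not.

**Time-specific weights.** Liu et al. (2026) observe that weights can gain efficiency when a source agrees with the target by chance. One instance is a time at which the source curve, transported to the target covariates, crosses the target curve. Such gains conflict with inference on the whole curve.

**Corollary 3.1.** *Suppose $\sup_t|\widehat\theta_n(t)-\theta_t(P)|=O_P(n^{-1/2})$ at every $P\in\mathcal P$. Then there is an open dense set of laws on which, for all $t$ simultaneously, any centered normal limit of $\sqrt n\{\widehat\theta_n(t)-\theta_t\}$ has variance at least $V_{\emptyset,t}$.*

The laws for which $\int(S^1-S^0)(t\mid x)f^0(x)\,dx$ changes sign in $t$ form a nonempty open set, which must meet this dense set. Hence an estimator that gains at every crossing cannot, at every law, be the center of valid simultaneous bands of width $O_P(n^{-1/2})$ at all confidence levels.

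**Small subgroups.** A smooth bump of volume $\varepsilon$ and height of order $\varepsilon^{s/d}$ biases the pooled estimator $\widehat\theta_\Omega$ by order $\varepsilon^{1+s/d}$. For $d=s=2$, pooling therefore needs $\varepsilon_n=o(n^{-1/4})$. Winsorizing needs only $\varepsilon_n=o(n^{-1/6})$, and no method improves this exponent.

## 4 Discussion

For asymptotically linear estimators, giving up regularity amounts to selecting among countably many closed models. This answers the questions of Liu et al. (2026) under their pointwise standard of inference. Covariate-adaptive methods can beat target-only estimation when CCOD fails, and they can match the oracle exactly when the chain condition holds. Without a restriction on shape, the usefulness of the sources depends on the size of the violation relative to $\varepsilon_n^*$.

**Limitations and future directions.** Breakdown concerns a subsequence of sample sizes, and genericity is topological. Neither measures how often failure occurs in practice, and we report no finite-sample experiments.

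The explicit criterion of Theorem 2.6 covers finitely many summaries. For general influence functions, Corollary 2.4 reduces attainability to the existence of regular estimators, which differentiability alone does not guarantee (Ritov & Bickel, 1990).

The winsorized estimator uses $s$ and a bound $\varepsilon_n$. We do not determine the exact risk when $\varepsilon_n\asymp\varepsilon_n^*$. Algorithm 1 shares fitted functions and aggregate sums, but has no formal privacy guarantee.

## A Technical proofs

### A.1 Nuisance estimation and standard results

Below, $C$ denotes a constant that may change from line to line. Let $e_n$ be the largest uniform error of the continuous positive estimates $\widehat f^0,\widehat\lambda^k,\widehat y^k$. We choose these estimates so that

$$e_n=o_P(n^{-1/4})\quad\text{uniformly over each }\mathcal P(B).\tag{5}$$

This needs no further assumption. The functions $f^0$, $\lambda^ky^k$ and $y^k(u,\cdot)$ are $C^s$ densities or subdensities of observed variables. Boundary-corrected kernel estimates have uniform error $O_P\{(\log n/n)^{s/(2s+d)}\}$ by the standard empirical-process bounds (Giné & Nickl, 2016, Chapters 3 and 5). Truncating below at $1/n$ and taking ratios gives (5), because $s>d/2$.

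We also use the following results.

**(F1) Local asymptotic normality.** Let $(P_j,n_j^{-1/2})$ approach $P$ with score $\ell$. The product laws are mutually contiguous. Under $P_j^{n_j}$, the log likelihood ratio converges to $\mathcal N(P\ell^2/2,P\ell^2)$. For centered $\varphi\in L_2(P)$, $\sqrt{n_j}\,\mathbb P_{n_j}\varphi$ converges to $\mathcal N(P\varphi\ell,P\varphi^2)$ (van der Vaart, 1998, Example 6.7 and Lemma 25.14).

**(F2) Local minimax theorem.** Let $P_\alpha$ be differentiable in quadratic mean at 0 with information $I>0$, and let $\theta(P_\alpha)$ have derivative $D$. Then

$$\sup_{H\text{ finite}}\liminf_n\max_{h\in H}\mathbb E_{P_{h/\sqrt n}}\mathcal L\big(\sqrt n|\widehat\theta_n-\theta(P_{h/\sqrt n})|\big)\ge\mathbb E\mathcal L(|\mathcal N(0,D^2/I)|)$$

(van der Vaart, 1998, Theorem 8.11).

**(F3) Mean central limit theorem.** Let $W_i$ be i.i.d. and centered with variance $\sigma^2>0$. For every 1-Lipschitz $f$,

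$$|\mathbb Ef(\bar W_n)-\mathbb Ef(\mathcal N(0,\sigma^2/n))|\le \mathbb E|W_1|^3/(n\sigma^2)$$

(Goldstein, 2010).

**(F4) Efron–Stein inequality.** Let $Z$ be a function of independent observations, and let $Z_{(i)}$ not depend on observation $i$. Then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_{(i)})^2$.

**(F5) Baire's theorem.** In a complete metric space, a countable union of closed sets with empty interior has dense complement. If countably many closed sets cover the space, their interiors have dense union.

### A.2 Proof of Proposition 2.2

(i) Likelihood ratios along a tilt are smooth in $\alpha$ with bounded derivatives, so tilts are differentiable in quadratic mean. Direct differentiation gives

$$\partial_\alpha\theta_t(P_\alpha)\big|_{\alpha=0}=\int S^0(t\mid x)gf^0\,dx-\int\kappa_t\lambda^0b^0\,dz .$$

When $b^k=b^0$ and $\lambda^k=\lambda^0$ on $U$, equation (1) shows that this equals $P(\varphi_{U,t}\ell)$. It also gives $P\varphi_{U,t}^2=V_{U,t}$.

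The scores of these tilts form a linear space, and its $L_2(P)$ closure contains $\varphi_{U,t}$. To see this, approximate $b^0_{U,t}$ in $L_2$ by smooth functions. The differences $b^k_{U,t}-b^0_{U,t}$ vanish on $U$, so they can be approximated by smooth functions supported in the open set $\Omega\setminus U$. The value of the supremum now follows from Cauchy–Schwarz.

(ii) Condition on the training half. The first term of $\widehat\theta_U$, minus $\theta$, equals

$$\mathbb P_n\{\mathbb I(R=0)g_1\}+\int(\widehat S^0-S^0)(1\mid x)f^0\,dx+o_P(n^{-1/2}).$$

The integral is $\int\kappa(\lambda^0-\widehat\lambda^0)\,dz+O(e_n^2)$. Since $P\in\mathcal P_U$,

$$P\widehat M[\widehat b_U]=\int\widehat\kappa\,\frac{y^U}{\widehat y^U}(\lambda^0-\widehat\lambda^0)\,dz=\int\kappa(\lambda^0-\widehat\lambda^0)\,dz+O(e_n^2).$$

The first-order terms cancel. Also $\widehat M[\widehat b_U]-M[b_U]$ has $L_2(P)$ norm $O(e_n)$, so its centered empirical mean is $o_P(n^{-1/2})$. Apply (5) and average the two halves. All bounds are uniform on $\mathcal P_U\cap\mathcal P(B)$. $\square$

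### A.3 Proofs of Theorem 2.3 and Corollary 2.4

**Lemma A.1.** *Suppose $\sqrt n\{\widehat\theta_n-\theta(P)\}\to_d\mathcal N(0,v)$ under $P$. Fix $\ell$, $D>0$ and $m\ge1$. Suppose that for every $h>0$ there is a sequence $(P_j,n_j^{-1/2})$ approaching $P$ with score $h\ell$ such that, for large $j$,*

$$P_j^{n_j}(E_j)\ge1/m,\qquad E_j=\big\{\sqrt{n_j}(\widehat\theta_{n_j}-\theta(P))\ge hD-m\big\}.$$

*Then $D^2\le vP\ell^2$.*

*Proof.* Put $I=P\ell^2$. Choose $c>0$ with $\Pr\{\mathcal N(0,1)\ge c\}<1/(2m)$. By (F1), for large $j$ the log likelihood ratio exceeds $h^2I/2+ch\sqrt I+1$ with $P_j^{n_j}$-probability at most $1/(2m)$. Changing measure on the rest of $E_j$ gives

$$P^{n_j}(E_j)\ge(2m)^{-1}\exp(-h^2I/2-ch\sqrt I-1).$$

For $hD>m$, the normal limit gives

$$\limsup_jP^{n_j}(E_j)\le\exp\{-(hD-m)^2/(2v)\},$$

where the right side is zero if $v=0$. Hence $v>0$. Compare logarithms, divide by $h^2$ and let $h\to\infty$. $\square$

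*Proof of Theorem 2.3.* Let $Q_j\in F_m$ converge to $Q$, and fix $n\ge m$. Total variation convergence and continuity of $\theta$ give, for every $\eta>0$,

$$Q^n\{\sqrt n|\widehat\theta_n-\theta(Q)|\le m+\eta\}\ge\limsup_jQ_j^n\{\sqrt n|\widehat\theta_n-\theta(Q_j)|\le m\}\ge1/m.$$

Letting $\eta\downarrow0$ shows that $F_m$ is closed. A law lies in no $F_m$ exactly when, for each $m$, the inequality in (3) fails at some $n\ge m$. This is equivalent to breakdown.

Fix $h>0$ and set $n_j=\lceil h^2/\alpha_j^2\rceil$. Then $(P_j,n_j^{-1/2})$ approaches $P$ with score $h\ell$. For large $j$,

$$P_j^{n_j}\{\sqrt{n_j}|\widehat\theta_{n_j}-\theta(P_j)|\le m\}\ge1/m.\tag{6}$$

The same $m$ works for every $h$.

(i) Suppose $D_j\ge D>0$ along a subsequence. Then $\sqrt{n_j}\{\theta(P_j)-\theta(P)\}\ge hD$, so (6) verifies the hypothesis of Lemma A.1. Hence $D^2\le vP\ell^2$. Negative slopes are handled by changing the signs of $\theta$ and $\widehat\theta_n$.

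(ii) By (F1), under $P_j^{n_j}$,

$$\sqrt{n_j}\{\widehat\theta_{n_j}-\theta(P)\}-hP(\varphi\ell)\to_d\mathcal N(0,P\varphi^2).\tag{7}$$

Choose $c$, independent of $h$, with $\Pr\{|\mathcal N(0,P\varphi^2)|\ge c\}<1/m$. For large $j$, the event in (6) meets the event that the left side of (7) has absolute value below $c$. Consequently

$$|\sqrt{n_j}\alpha_jD_j-hP(\varphi\ell)|\le m+c .$$

Thus $\limsup_j|D_j-P(\varphi\ell)|\le(m+c)/h$. Letting $h\to\infty$ gives $D_j\to P(\varphi\ell)$.

Finally, (7) holds for any $n_j\to\infty$ with $\sqrt{n_j}\alpha_j\to h\ge0$. Subtracting $\sqrt{n_j}\alpha_jD_j-hP(\varphi\ell)\to0$ proves regularity. $\square$

*Proof of Corollary 2.4.* An estimator that is asymptotically linear everywhere never breaks down, so Theorem 2.3 gives necessity.

For sufficiency, fix $P$ and consider the first member of the cover that contains it. The finitely many earlier members are closed and so lie at positive distance from $P$. The stated rule therefore selects this member with probability tending to one. $\square$

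### A.4 Proof of Theorem 2.6

*Necessity.* Cover $\Psi$ by countably many of the open neighborhoods in Assumption 2.5, and work in one of them. The sets $\{\beta:P_\beta\in F_m\}$ cover it. They are relatively closed, hence countable unions of compact sets.

Let $\beta_j\to\beta$ within one such set, with $\alpha_j=|\beta_j-\beta|>0$. Every subsequence has a further subsequence along which $(\beta_j-\beta)/\alpha_j$ converges, say to $e$. Along it, $(P_{\beta_j},\alpha_j)$ approaches $P_\beta$ with score $e^\top\ell_\beta$. Theorem 2.3(ii) gives

$$\{\vartheta(\beta_j)-\vartheta(\beta)\}/\alpha_j\to w(\beta)^\top P_\beta(\xi_{P_\beta}\ell_\beta^\top)e=w(\beta)^\top e .$$

This proves (b).

For (a), consider the characteristic function of $\sqrt n(\widehat\theta_n-\vartheta(\beta),\widehat\psi-\beta)$ under $P_\beta^n$. At each argument it is continuous in $\beta$, and it converges to a centered Gaussian characteristic function. Take real parts, truncate below at $1/n$, take logarithms and polarize. This expresses each entry of the limiting covariance matrix as a pointwise limit of continuous functions.

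Write $\Sigma_\beta=P_\beta(\xi_{P_\beta}\xi_{P_\beta}^\top)$. We have obtained continuous functions $A_n(\beta)\to\Sigma_\beta$ and $c_n(\beta)\to\Sigma_\beta w(\beta)$. The identity in Assumption 2.5 makes $\Sigma_\beta$ invertible. Hence the continuous functions $(A_n^\top A_n+I_q/n)^{-1}A_n^\top c_n$ converge to $w$. A locally finite partition of unity gives (a) on all of $\Psi$.

*Sufficiency.* Take continuous functions converging to $w$ and a compact exhaustion of $\Psi$. Approximate the $j$th function within $1/j$ on the $j$th compact set by a Lipschitz function on $\mathbb R^q$. By starting with the zero function and repeating terms, we obtain $w_n\to w$ pointwise with Lipschitz constants at most $n^{1/4}$.

Fix $P$ and put $\beta=\psi(P)$. Since $\widehat\psi-\beta=O_P(n^{-1/2})$, we have $w_n(\widehat\psi)\to w(\beta)$ in probability. With probability tending to one, the selected set is the first $\Psi_m$ containing $\beta$. Choose $\widetilde\beta$ as its lexicographically first nearest point, so that $|\widetilde\beta-\beta|\le2|\widehat\psi-\beta|$. By (b), the error of (4) is

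$$w(\beta)^\top(\widetilde\beta-\beta)+w(\beta)^\top(\widehat\psi-\widetilde\beta)+o_P(n^{-1/2})=\mathbb P_n\{w(\beta)^\top\xi_P\}+o_P(n^{-1/2}).\qquad\square$$

### A.5 Proofs of Theorem 2.8 and Corollary 3.1

*(i) implies (ii).* Every closed subset of $\Omega$ contains a largest member of $\mathcal U$, namely the closure of the union of all members it contains.

We first check that $\mathcal U$ is countable, which makes $\widehat U$ measurable. Fix a countable base of $\Omega$. Given $U\in\mathcal U$, list the base sets disjoint from $U$, and let $W_j$ be the largest member avoiding the first $j$ of them. Then $W_j$ decreases to $U$. By (i), $W_j=U$ for some $j$, so finitely many base sets determine $U$.

Fix $P$. Let $U^\eta$ be the largest member on which $|\lambda^k-\lambda^0|\le\eta$. These sets decrease as $\eta\downarrow0$. By (i), they are constant for $0<\eta\le\eta_0$, for some $\eta_0>0$. Their common value lies in the agreement set and contains $U(P)$, so it equals $U(P)$.

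With probability tending to one, $2e_n\le n^{-1/4}\le\eta_0/2$. On this event,

$$U(P)\subset\widehat U\subset U^{\eta_0}=U(P).$$

Proposition 2.2(ii) now gives (ii), which clearly implies (iii).

*Breakdown, and (iii) implies (i).* Let $U_1\supsetneq U_2\supsetneq\cdots$ lie in $\mathcal U$. Let $\mathcal K$ be the closure of $\bigcup_j\mathcal P_{U_j}$, a nonempty complete space. Suppose the estimator has the property in (iii) on this union.

Assume that some $F_m\cap\mathcal K$ has nonempty interior in $\mathcal K$. By density, this interior contains a law $P\in\mathcal P_{U_j}$ for some $j$. Since $U(P)\supset U_j$, the limiting variance at $P$ satisfies $v\le V_{U_j}(P)$.

Every tilt of $P$ with $b^k=b^0$ on $U_{j+1}$ stays in $\mathcal P_{U_{j+1}}\subset\mathcal K$. It therefore lies in $F_m$ for small $\alpha$. Theorem 2.3(i) and Proposition 2.2(i) give

$$v\ge V_{U_{j+1}}(P)>V_{U_j}(P),$$

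a contradiction. Each $F_m\cap\mathcal K$ thus has empty interior. By (F5), the breakdown set $\mathcal K\setminus\bigcup_mF_m$ is a dense $G_\delta$ in $\mathcal K$. In particular it is nonempty, so (iii) fails. $\square$

*Proof of Corollary 3.1.* Let $F_m(t)$ be the set (3) for $\widehat\theta_n(t)$. By hypothesis, the closed sets $\bigcap_tF_m(t)$ cover $\mathcal P$. By (F5), their interiors have dense union. At any law in this union, all tilts initially stay in one of these sets. Apply Theorem 2.3(i) and Proposition 2.2(i), with $U=\emptyset$, at each $t$. $\square$

### A.6 Proofs of Theorems 2.9 and 2.10(ii)

The grid satisfies

$$L\asymp(\varepsilon_n^*)^{-2},\qquad J^s\asymp\sqrt n\,\varepsilon_n^*,\qquad L=o(\sqrt n).\tag{8}$$

Given $P$, let $P_\alpha$ be the tilt with $g=g_1$, with $b^0=b:=-\kappa/y^0$, and with $b^k=0$ for $k\ge1$. Its score is $\varphi_\emptyset$. Its information and the derivative of $\theta$ both equal $V_\emptyset(P)$.

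This tilt changes the source–target hazard ratio everywhere. The next lemma imitates it by changes on a small set, using the second-moment method (Ingster & Suslina, 2003).

**Lemma A.2.** *Fix $P\in\mathcal P$, $h\in\mathbb R$ and $\eta>0$. Let $\gamma_n\in(0,1/2]$ satisfy $\gamma_n/\varepsilon_n^*\to\infty$. There are finitely supported priors $\Pi_n$ on $\mathcal P$, whose supports converge to $P$ in $C^s$, such that for large $n$:*

*(a) every $Q$ in the support has $\theta(Q)=\theta(P_{h/\sqrt n})$ and $\mathrm{vf}(Q)\le\mathrm{vf}(P)+2\gamma_n$;*

*(b) the total variation distance between $\int Q^n\,d\Pi_n(Q)$ and $P_{h/\sqrt n}^n$ is at most $\eta$.*

*Proof.* Write $\gamma=\gamma_n$. Constants may depend on $P$ and $h$.

*Construction.* Choose $H\in C_c^\infty((0,1)^d)$ with $0\le H\le1$, and let $H_c$ be its rescaling to cube $c$. For $\sigma\in[0,1]^L$, obtain $Q_\sigma$ from $P_{h/\sqrt n}$ by replacing the source hazards with

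$$\lambda_\sigma^k=\lambda^k\Big\{1+\frac{hb}{\sqrt n}\Big(1-\gamma^{-1}\sum_c\sigma_cH_c\Big)\Big\},\qquad k\ge1 .$$

By (8), the perturbation has $C^s$ norm $O\{J^s/(\gamma\sqrt n)\}=o(1)$, uniformly in $\sigma$. On cubes with $\sigma_c=0$, all source–target hazard ratios equal those of $P$.

Draw the $\sigma_c$ independently from Bernoulli$(\gamma)$. Since $\gamma L\to\infty$, the event $\sum_c\sigma_c\le2\gamma L$ has probability tending to one. Let $\Pi_n$ be the law of $Q_\sigma$ given this event. Then (a) holds, and it suffices to bound the distance in (b) by $\eta/2$ for the unconditioned mixture.

*Likelihood expansion.* Suppose the source hazards of one of these laws are multiplied by $1+r$, where $|r|\le\bar r\le1/2$. On $\{R\ge1,A=a\}$, the likelihood ratio is

$$\Lambda_r=\{1+r(Y,X)\}^\Delta\exp\Big(-\int_0^Yr\lambda^R\,du\Big),$$

and elsewhere it is 1. Here hazards and expectations refer to the law being perturbed.

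Let $W_r=\Delta|r(Y,X)|+\int_0^1|r(u,X)|\,du$. Then $W_r\le2\bar r$ and $\mathbb EW_r^2\le C\|r\|_2^2$. Taylor expansion gives

$$\Lambda_r=1+M[(0,r,\dots,r)]+O(W_r^2),$$

and the middle term is $O(W_r)$. For two such perturbations, (1) therefore gives

$$\mathbb E(\Lambda_r-1)(\Lambda_{r'}-1)=\sum_{k\ge1}\int rr'\lambda^ky^k\,dz+O\{\bar r(\|r\|_2^2+\|r'\|_2^2)\}.\tag{9}$$

*Comparison with the average hazard.* Let $\bar Q=Q_{(\gamma,\dots,\gamma)}$. It is obtained from $P_{h/\sqrt n}$ with $r=hn^{-1/2}b(1-\sum_cH_c)$. By (9),

$$\chi^2(\bar Q^n,P^n_{h/\sqrt n})\le\exp(C\|1-H\|_2^2)-1,$$

where $C$ does not depend on $H$. Fix $H$ so that the corresponding total variation distance is at most $\eta/4$.

*Comparison with the mixture.* Relative to $\bar Q$, the law $Q_\sigma$ has perturbation $\sum_c\zeta_cr_c$. Here $\zeta_c=\sigma_c-\gamma$, the function $r_c$ is supported in cube $c$, and $|r_c|\le\bar r:=C/(\gamma\sqrt n)$.

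Let $\zeta'$ be an independent copy of $\zeta$. Using (9), the inequality $(1+x)^n\le e^{nx}$ for $x\ge-1$, and independence across cubes,

$$1+\chi^2(\mathbb E_\sigma Q_\sigma^n,\bar Q^n)\le\prod_c\mathbb E\exp\{I_c\zeta_c\zeta_c'+I'(\zeta_c^2+\zeta_c'^2)\}.$$

The coefficients satisfy $0\le I_c\le Cn\bar r^2/L\le C/(\gamma^2L)$ and $I'=Cn\bar r^3/L$. Both tend to zero.

We have $\mathbb E\zeta_c=0$, $\mathbb E\zeta_c^2\le\gamma$, and $e^x\le1+x+x^2$ for $|x|\le1$. Each factor is therefore at most $1+C(I_c^2\gamma^2+I'\gamma)$. The product is at most

$$\exp\Big\{\frac{C}{\gamma^2L}+\frac{C}{\gamma^2\sqrt n}\Big\},$$

which tends to 1 by (8). The triangle inequality proves (b). $\square$

*Proof of Theorem 2.9.* Let $\mathcal K$ be the closure of $\{\mathrm{vf}<\varepsilon\}$. Fatou's lemma shows that $\mathrm{vf}$ is lower semicontinuous, so $\mathcal K\subset\{\mathrm{vf}\le\varepsilon\}\subset\bigcup_mF_m$. By (F5), the relative interiors of the sets $F_m\cap\mathcal K$ have dense union in $\mathcal K$. Its intersection with $\{\mathrm{vf}<\varepsilon\}$ is relatively open and dense there.

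Take $P$ in this intersection, interior to $F_m\cap\mathcal K$, and write $V=V_\emptyset(P)$. Choose a constant $\gamma>0$ with $\mathrm{vf}(P)+2\gamma<\varepsilon$. For each $h>0$, apply Lemma A.2 with $\eta=1/(2m)$. The support of $\Pi_n$ eventually lies in $F_m$, so

$$P^n_{h/\sqrt n}\big\{\sqrt n|\widehat\theta_n-\theta(P_{h/\sqrt n})|\le m\big\}\ge1/(2m).$$

Since $\sqrt n\{\theta(P_{h/\sqrt n})-\theta(P)\}\to hV$, Lemma A.1 applies with $2m$ in place of $m$ and with $D=P\ell^2=V$. It gives $V^2\le vV$. $\square$

*Proof of Theorem 2.10(ii).* By monotone convergence, we may assume that $\mathcal L$ is bounded. Apply Lemma A.2 with $\gamma_n=\min(\varepsilon_n,1)/2$. For each fixed $h$, the support of $\Pi_n$ eventually lies in $\mathcal V\cap\mathcal P(B,\varepsilon_n)$. The supremum of the risk over this set is then at least the risk at $P_{h/\sqrt n}$ minus $\eta\sup\mathcal L$. Apply (F2), with $D=I=V_\emptyset(P)$, and let $\eta\downarrow0$. $\square$

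### A.7 Proof of Theorem 2.10(i)

Condition on the training half, and work on the event $e_n\le n^{-1/4}$. All constants below are uniform over $\mathcal P(B,\varepsilon_n)$. Let $n'\asymp n$ be the size of the evaluation half. Boundedness of the nuisance functions gives

$$\sum_c|D_c|\le C,\qquad P|D_c|\le C/L,\qquad PD_c^2\le C/L.\tag{10}$$

Write $\mu_c=PD_c$ and $Z_c=(\mathbb P_n-P)D_c$. Let $\mathrm{clip}$ denote truncation to $[-\tau_n,\tau_n]$.

*Step 1: the violations contribute little.* Direct calculation gives

$$\mu_c=\int_c\widehat\kappa\Big(\frac{y^0}{\widehat y^0}-\frac{y^\Omega}{\widehat y^\Omega}\Big)(\lambda^0-\widehat\lambda^0)\,dz-\int_c\frac{\widehat\kappa}{\widehat y^\Omega}\sum_{k\ge1}y^k(\lambda^k-\lambda^0)\,dz .$$

Put $\delta=\sum_{k\ge1}|\lambda^k-\lambda^0|$. Then $|\mu_c|\le Ce_n^2/L+C\int_c\delta$, and hence

$$\sum_c|\mathrm{clip}(\mu_c+Z_c)-\mathrm{clip}(Z_c)|\le Ce_n^2+\sum_c\min\Big(C\int_c\delta,\ 2\tau_n\Big).\tag{11}$$

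At most $\varepsilon_nL$ cubes have $\delta>0$ almost everywhere. They contribute at most $2\varepsilon_nL\tau_n$.

Every other cube contains a set of positive measure on which all the differences $\lambda^k-\lambda^0$ vanish. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Iterating this fact, all derivatives of order below $s$ vanish at some point of the cube. Taylor's theorem gives $\delta\le CJ^{-s}$ throughout the cube. Together these cubes contribute at most $C\varepsilon_nJ^{-s}$.

By (5) and (8), the right side of (11) is

$$Ce_n^2+O\big(n^{-1/2}\omega_n\varepsilon_n/\varepsilon_n^*\big)=o_P(n^{-1/2}).$$

*Step 2: truncation removes little noise.* Let $\phi(x)=x-\mathrm{clip}(x)$ and $W=\sum_c\phi(Z_c)$. The function $\phi$ is odd and 1-Lipschitz, so it has mean zero under every centered normal law. Since $D_c$ is bounded, (F3) gives $|\mathbb E\phi(Z_c)|\le C/n$. Therefore

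$$|\mathbb EW|\le CL/n=o(n^{-1/2}).$$

Put $Z_c^{(i)}=Z_c-D_c(O_i)/n'$ and $W_{(i)}=\sum_c\phi(Z_c^{(i)})$. Neither depends on $O_i$. Because $\phi$ vanishes on $[-\tau_n,\tau_n]$, the first bound in (10) yields

$$(W-W_{(i)})^2\le\frac C{n^2}\sum_c|D_c(O_i)|\ \mathbb I\{|Z_c^{(i)}|>\tau_n-C/n\}.$$

We have $n\tau_n\to\infty$ and $\operatorname{Var}Z_c\le C/(nL)$. By Chebyshev's inequality, each indicator has probability at most $C/\omega_n^2$. It is also independent of $O_i$. Thus (F4) gives $\operatorname{Var}W\le C/(n\omega_n^2)$, and $W=o_P(n^{-1/2})$.

*Step 3: the limit.* The first two steps give

$$\widehat\theta^{\rm win}=\widehat\theta_\emptyset+(\mathbb P_n-P)\widehat M[\widehat b_\emptyset-\widehat b_\Omega]+o_P(n^{-1/2}).$$

The function $\widehat M[\widehat b_\emptyset-\widehat b_\Omega]$ differs from $M[b_\emptyset-b_\Omega]$ by $O(e_n+\sqrt{\varepsilon_n})$ in $L_2(P)$. Apply Proposition 2.2(ii) with $U=\emptyset$ and average the two halves. Uniformly over $\mathcal P(B,\varepsilon_n)$,

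$$\widehat\theta^{\rm win}-\theta=\mathbb P_n\varphi_\Omega+o_P(n^{-1/2}).$$

The function $\varphi_\Omega$ is centered and uniformly bounded. By (1), its variance is $V_\Omega(P)+O(\varepsilon_n)$, which is bounded away from zero. The Berry–Esseen theorem gives uniform asymptotic normality. Finally, (5) gives uniform consistency of $\widehat V_\Omega$. $\square$
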